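\documentclass[11pt]{article}
\usepackage{mathpazo}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.5cm]{geometry}
\usepackage{color}
\usepackage{empheq}
\usepackage[shortlabels]{enumitem}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}
\setlist[enumerate]{nosep,label={\rm(\roman*)}}
\definecolor{myblue}{rgb}{.9,.9,1}
\newcommand*\bluebox[1]{\colorbox{myblue}{\hspace{1em}#1\hspace{1em}}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{fact}{Fact}[section]
\theoremstyle{definition}
\newtheorem{example}{Example}[section]
\newtheorem{remark}{Remark}[section]

\newcommand{\scal}[2]{\langle #1,#2\rangle}
\newcommand{\NN}{\mathbb N}
\newcommand{\ZZ}{\mathbb Z}
\newcommand{\RR}{\mathbb R}
\newcommand{\nnn}{{n\in\NN}}
\newcommand{\Id}{\operatorname{Id}}
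\newcommand{\eps}{\varepsilon}
\allowdisplaybreaks

\begin{document}

\title{The Douglas--Rachford algorithm\\ for a curved hypersurface and a doubleton}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
For a hyperplane and two points on opposite sides of it, the Douglas--Rachford algorithm is known to cycle exactly when the two distances to the hyperplane have a rational ratio, and hence almost never. We show that slightly bending the hyperplane reverses this picture. As soon as the normals through the two points differ, the iterates converge to a cycle for almost all distances. The result extends to finite sets and, for large spheres, holds from every starting point. In the regime where closed forms are known for the hyperplane, and away from two resonances, the selected points still follow a Beatty sequence. Its slope, however, becomes a Cantor function of the ratio of the distances. We compute the plateaus of this function to leading order, and we show that the iterates accumulate on a Cantor set for an uncountable set of ratios of Hausdorff dimension zero.
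\end{abstract}

{\small
\noindent{\bfseries 2020 Mathematics Subject Classification:}
Primary: 47H10, 90C26; Secondary: 37B10, 37E45, 65K10.

\noindent{\bfseries Keywords:}
Beatty sequence, closed-form expressions, curvature, cycling, Douglas--Rachford algorithm, finite set, mode locking, piecewise contraction, sphere
}

\section{Introduction}

The Douglas--Rachford (DR) algorithm \cite{DR56,LM79} is widely used to search for a common point of two closed sets. For convex sets, much is known even when no such point exists; see \cite{BCL04} and \cite{BM17}. Without convexity, our knowledge of the global behaviour rests largely on case studies, such as a sphere and a line \cite{BS11,Ben15}, an ellipse and a line \cite{BLSSS18}, and a halfspace or hyperplane together with a finite set \cite{BN14,ABT16,BD17}. Bauschke, Dao and Lindstrom \cite{BDL19} treated a hyperplane $A$ separating two points $b_1$ and $b_2$. They proved that the algorithm cycles if and only if $d_A(b_1)/d_A(b_2)$ is rational. Under an additional inequality, they also expressed the iterates through Beatty sequences.

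Our \emph{question} is what remains of this arithmetic when the hyperplane is \emph{bent}, for instance into a large sphere. We answer it for hypersurfaces of small curvature, using as parameter a common displacement $\tau$ of the points along their normals.
\begin{itemize}
\item \emph{Cycling becomes typical.} If the two normals agree, then the rationality criterion persists. If they differ, by however little, then the iterates converge linearly to a cycle for all $\tau$ outside a closed null set (Theorem~\ref{t:cycling}). The latter statement extends to finite sets (Theorem~\ref{t:finite}).
\item \emph{The Beatty formula survives, with a new slope.} The slope $\rho(\tau)$ is continuous and monotone, yet locally constant off a set of Hausdorff dimension zero. The iterates approach a unique cycle when $\rho(\tau)$ is rational, and a unique Cantor set when it is not (Theorem~\ref{t:beatty}).
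\item \emph{Rational ratios open up into intervals.} We find the endpoints of these intervals to leading order (Theorem~\ref{t:plateau}). For a sphere of radius $R$, their lengths are of order $R^{-2}$.
\end{itemize}
The last two results hold under the strict form of the inequality used in \cite{BDL19}, for ratios away from $2$ and $3$, and for an angle between the normals comparable to the curvature bound. Example~\ref{ex:two} shows that the ratio $2$ is a true exception. For spheres, all results apply to every starting point.

The mechanism is as follows. For a hyperplane, each step adds the signed distance of the selected point to the signed distance of the iterate. For a curved hypersurface, the accumulated sum is also multiplied, to leading order, by the cosine of the angle between the normals whenever the selected point changes. Curvature thus makes the algorithm slowly forget its past.

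This links the problem to piecewise contractions. Cantor functions are classical for monotone circle maps with a gap \cite{Kee80}, for leaky $\Sigma\Delta$ modulators \cite{FC91}, and for contracted rotations \cite{BC99}, where Laurent and Nogueira \cite{LN18} proved that the exceptional set has dimension zero. Typical periodicity was established for various classes of piecewise contractions in \cite{BrD09}, \cite{NPR18}, \cite{Gai22}, \cite{GP24}, and \cite{JL24}. From Gaiv\~ao \cite{Gai22} we borrow the strategy of discarding parameters with singular connections and then counting itineraries. The results just cited do not apply directly here: the branches of the DR operator are nonlinear, are not injective, and have Lipschitz constant exactly one, and the parameter moves both the branches and their domains.

Section~\ref{s:setup} fixes the assumptions and notation. Section~\ref{s:finite} deals with finite sets. We specialize to doubletons in Section~\ref{s:cycling}, derive the closed forms and give examples in Section~\ref{s:closed}, and close with a summary in Section~\ref{s:conclusion}.

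\section{The set up}
\label{s:setup}

Let $X$ be a finite-dimensional real Hilbert space, let $u\in X$ be a unit vector, and let $\eps>0$. For a nonempty closed set $A\subseteq X$, we write $d_A$, $P_A$ and $R_A:=2P_A-\Id$ for its distance function, projector and reflector. Our standing assumption on $A$ is that there is a $C^2$ function $\phi$ on $U:=\{x\in X\mid\|x\|<1/\eps\}$, with gradient $\nu:=\nabla\phi$, such that
\begin{empheq}[box=\bluebox]{equation}
\label{e:A}
\phi(0)=0,\quad \nu(0)=u,\quad\text{and, on $U$,}\quad
\|\nu\|=1,\quad \|\nabla^2\phi\|\le\eps,\quad P_A=\Id-\phi\nu .
\end{empheq}
Thus $\phi$ is the signed distance to $A$, and $\eps$ bounds the curvature. The hyperplane $\{u\}^\perp$ satisfies \eqref{e:A} for every $\eps$. The sphere
\begin{equation}
S_R:=\{x\in X\mid \|x+Ru\|=R\}
\end{equation}
satisfies it with $\phi(x)=\|x+Ru\|-R$ and $\eps=2/R$.

Given $b_1,\dots,b_m\in U$ and $\tau\in\RR$, set
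\begin{equation}
u_i:=\nu(b_i),\quad \beta_i:=\phi(b_i),\quad b_i^\tau:=b_i+\tau u_i,\quad
\beta_i^\tau:=\beta_i+\tau,\quad B^\tau:=\{b_1^\tau,\dots,b_m^\tau\}.
\end{equation}
We fix $M\ge1$ and a compact interval $J\ni0$ such that, for all $\tau\in J$ and all relevant $i$,
\begin{empheq}[box=\bluebox]{equation}
\label{e:B}
\|b_i^\tau\|\le M,\qquad |\beta_i^\tau|\ge1/M,\qquad
\beta_{i+1}-\beta_i\ge1/M,\qquad \beta_1<0<\beta_m .
\end{empheq}
In particular, $m\le 2M^2+1$. Finally,
\begin{empheq}[box=\bluebox]{equation}
\label{e:small}
\text{$\eps$ is sufficiently small in terms of $M$.}
\end{empheq}
The constants implied by $O(\cdot)$ depend only on $M$, unless we say otherwise. Put $N:=\phi\nu=\Id-P_A$.

\begin{lemma}
\label{l:A}
Let $x\in U$.
\begin{enumerate}
\item\label{l:A1} If $x+s\nu(x)\in U$, then $\nu(x+s\nu(x))=\nu(x)$ and $\phi(x+s\nu(x))=\phi(x)+s$.
\item\label{l:A2} If $\|x\|\le1/(2\eps)$, then $DN(x)$ is self-adjoint, fixes $\nu(x)$, and has norm at most $1/2$ on $\{\nu(x)\}^\perp$. Hence $N$ and $R_A$ are nonexpansive on this ball.
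\item\label{l:A3} If $\|x\|=O(1)$, then $\nu(x)=u+O(\eps)$, $\phi(x)=\scal xu+O(\eps)$, and $DN(x)=u\otimes u+O(\eps)$.
\end{enumerate}
\end{lemma}
\begin{proof}
Differentiating $\|\nu\|^2=1$ gives $(\nabla^2\phi)\nu=0$. So $\nu$ is constant along its integral curves, which proves \ref{l:A1}. The rest follows from $DN=\nu\otimes\nu+\phi\nabla^2\phi$, $|\phi(x)|\le\|x\|$, and $\|\nu(x)-u\|\le\eps\|x\|$.
\end{proof}

It follows that $\nu(b_i^\tau)=u_i$ and $\phi(b_i^\tau)=\beta_i^\tau$. The parameter $\tau$ therefore changes the distances and keeps the normals. A \emph{DR sequence} with parameter $\tau\in J$ is a sequence with $x_{n+1}\in T^\tau x_n$, where $T^\tau:=\frac12(\Id+R_{B^\tau}R_A)$. Equivalently, as long as it stays in $U$,
\begin{empheq}[box=\bluebox]{equation}
x_n=F^\tau_{k(n)}x_{n-1},\quad\text{where}\quad F_i^\tau:=N+b_i^\tau
\quad\text{and}\quad b^\tau_{k(n)}\in P_{B^\tau}R_Ax_{n-1}.
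\end{empheq}
We call $(k(n))$ the \emph{itinerary} and write $t_n:=\phi(x_n)$ and $\nu_n:=\nu(x_n)$. There is a \emph{tie} at time $n$ if $P_{B^\tau}R_Ax_n$ is not a singleton. Ties may be broken arbitrarily. For $i<j$, the point $b_i^\tau$ is at least as close to $R_Ax$ as $b_j^\tau$ is if and only if
\begin{equation}
\label{e:g}
g_{ij}(x,\tau):=\big\langle b_j^\tau-b_i^\tau,\ \tfrac12(b_i^\tau+b_j^\tau)-R_Ax\big\rangle\ge0 .
\end{equation}
A \emph{cycle} is a periodic DR sequence $(y_n)_\nnn$, and $(x_n)_\nnn$ \emph{converges to} it if $x_n-y_n\to0$. When counting cycles, we identify shifts. Set
\begin{equation}
\delta:=1/(100M^2),\qquad L:=M/\delta+3M,\qquad K:=\{x\in X\mid\|x\|\le L\}.
\end{equation}
A DR sequence is \emph{trapped} if it eventually stays in $K$. A \emph{complete orbit} is a DR sequence in $K$ indexed by $\ZZ$. Since the graph of $(x,\tau)\mapsto T^\tau x$ over $K\times J$ is closed, the pairs consisting of a parameter and a complete orbit form a compact subset of $J\times K^\ZZ$. For the same reason, every cluster point of a trapped sequence lies on a complete orbit.

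We shall also need some classical results on words over $\{1,2\}$. Let $|z|_2$ denote the number of twos in a finite word $z$. A word is \emph{balanced} if $\big||z|_2-|z'|_2\big|\le1$ for any two of its factors (blocks of consecutive letters) $z,z'$ of equal length.

\begin{fact}[{see \cite{MH40}, \cite{Mig91}, and \cite[Chapter~2]{Lot02}}]
\label{f:words}
Let $(k(n))$ be an infinite balanced word.
\begin{enumerate}
\item\label{f:w1} The letter $2$ has a frequency $\rho$, and there is $\xi\in\RR$ such that
$k(n)=\lfloor(n+1)\rho+\xi\rfloor-\lfloor n\rho+\xi\rfloor+1$ for all large $n$.
\item\label{f:w2} If $\rho$ is irrational, then the set of factors depends only on $\rho$, and each factor recurs with bounded gaps.
\end{enumerate}
Moreover, there are $O(n^3)$ balanced words of length $n$.
\end{fact}

\section{Hypersurface and finitely many points}
\label{s:finite}

We begin with the effect of curvature on a single step.

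\begin{lemma}
\label{l:step}
Let $x_n=F^\tau_{k(n)}x_{n-1}$ for $n\ge1$, where the indices $k(n)$ are arbitrary and $\|x_n\|=O(1)$. Then, for $n\ge1$,
\begin{align}
\|\nu_n-u_{k(n)}\|&\le\eps|t_{n-1}|\,\|\nu_{n-1}-u_{k(n)}\|,\label{e:nu}\\
t_n&=t_{n-1}+\beta^\tau_{k(n)}-\big(\tfrac12t_{n-1}+O(\eps)\big)\|\nu_{n-1}-u_{k(n)}\|^2.\label{e:t}
\end{align}
Consequently, $\nu_n=u_{k(n)}+O(\eps^2)$ and
\begin{equation}
\label{e:leak}
t_{n+1}=\scal{u_{k(n)}}{u_{k(n+1)}}\,t_n+\beta^\tau_{k(n+1)}+O(\eps^3).
\end{equation}
\end{lemma}
\begin{proof}
Put $i:=k(n)$ and $y:=b_i^\tau+t_{n-1}u_i$. By Lemma~\ref{l:A}\ref{l:A1}, $\nu(y)=u_i$ and $\phi(y)=\beta_i^\tau+t_{n-1}$. Since $x_n-y=t_{n-1}(\nu_{n-1}-u_i)$ and $\nu$ is $\eps$-Lipschitz, we get \eqref{e:nu}. Taylor's formula at $y$ gives \eqref{e:t}, because $\scal{u_i}{\nu_{n-1}-u_i}=-\frac12\|\nu_{n-1}-u_i\|^2$. All normals involved are $u+O(\eps)$, so \eqref{e:nu} yields $\nu_n=u_{k(n)}+O(\eps^2)$. Inserting this into \eqref{e:t} at time $n+1$ gives \eqref{e:leak}.
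\end{proof}

The next result is the curved counterpart of \cite[Proposition~3.1]{BDL19}.

\begin{proposition}
\label{p:trap}
Let $(x_n)_\nnn$ be a DR sequence with parameter $\tau\in J$.
\begin{enumerate}
\item\label{p:trap1} If $\|x_0\|\le\delta/(2\eps)$, then the sequence is trapped and $\|x_n\|\le\max\{\|x_0\|+2M,L\}$ for all $n$.
\item\label{p:trap2} If $A=S_R$ and $\eps=2/R$, then the sequence is trapped for every $x_0\in X$.
\end{enumerate}
\end{proposition}
\begin{proof}
For the sphere, $\phi$ is defined and $1$-Lipschitz on all of $X$; if $x_n$ is the centre, we let $\nu_n$ be the outer normal at the selected projection. In both cases that projection is $a_n:=x_n-t_n\nu_n$, and
\begin{equation}
\label{e:crude}
|t_{n+1}|\le\|x_{n+1}\|\le|t_n|+M .
\end{equation}
Put $\kappa:=10\delta$ and call $n$ \emph{good} if $\|\nu_n-u\|\le\kappa$ and $\|a_n\|+M\le\kappa|t_n|$. We claim that
\begin{equation}
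\label{e:good}
n\text{ is good}\quad\Longrightarrow\quad t_nt_{n+1}>0\ \text{ and }\ |t_{n+1}|\le|t_n|-1/M .
\end{equation}
Indeed, $R_Ax_n=a_n-t_n\nu_n$, so the second vector in \eqref{e:g} is within $2\kappa|t_n|$ of $t_nu$. As $\scal{b_j^\tau-b_i^\tau}{u}\ge1/(2M)>4M\kappa$, every $g_{ij}(x_n,\tau)$ has the sign of $t_n$. Hence $k(n+1)=1$ if $t_n>0$, and $k(n+1)=m$ if $t_n<0$. Next, $\|x_{n+1}-t_nu\|\le2\kappa|t_n|$ and $\phi(t_nu)=t_n$, so $t_nt_{n+1}>0$. Finally, $|t_{n+1}-\beta^\tau_{k(n+1)}|\le\|x_{n+1}-b^\tau_{k(n+1)}\|=|t_n|$, where $t_{n+1}$ and $\beta^\tau_{k(n+1)}$ have opposite signs. This proves \eqref{e:good}.

\ref{p:trap1}: Suppose that $n\ge1$, that $\|x_{n-1}\|,\|x_n\|\le\delta/\eps$, and that $|t_n|\ge L-2M$. Then $s:=t_{n-1}$ satisfies $|s|\ge M/\delta$, and so $\|x_n-su\|\le2\delta|s|$. Since $N(su)=su$ and $\phi(su)=s$, we obtain $\|a_n\|\le4\delta|s|$ and $|t_n|\ge|s|/2$. Also $\|\nu_n-u\|\le\delta$, so $n$ is good. Induction with \eqref{e:crude} and \eqref{e:good} now shows that $|t_n|\le\max\{\|x_0\|+M,L-M\}$ and $\|x_n\|\le\delta/\eps$ for all $n$, and that eventually $|t_n|\le L-M$. The assertion follows from \eqref{e:crude}.

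\ref{p:trap2}: By \ref{p:trap1} and \eqref{e:crude}, it suffices to rule out $\inf_j|t_j|\ge\delta R/5$. Assume this inequality. Since $a_j=R(\nu_j-u)$, every $j$ with $\|\nu_j-u\|\le\kappa':=\kappa\delta/10$ is good. Choose $n$ with $|t_n|<\inf_j|t_j|+1$, put $h:=\lceil3M^2\rceil+2$, and let $n<j\le n+h$. By \eqref{e:crude}, both $|t_j|$ and $\|x_j\|$ equal $|t_n|+O(1)$. Therefore
\begin{equation}
R(R+t_j)\|\nu_j-u\|^2=\|x_j\|^2-t_j^2=O(|t_j|).
\end{equation}
If $t_j>0$, this shows that $j$ is good. If $j$ is not good, then $-R\le t_j<0$, and it shows that $t_j=-R+O(1)$. In that case
\[
R+t_{j+1}=\|Ru+t_j\nu_j+b^\tau_{k(j+1)}\|\ge\kappa'R-O(1)
\quad\text{and}\quad |t_{j+1}|\ge R-O(1),
\]
which force $t_{j+1}>0$. By \eqref{e:good}, all later indices up to $n+h$ are then good. So at most one $j$ fails to be good, and $|t_{n+h}|\le|t_n|+2M-(h-2)/M\le|t_n|-1$. This contradicts the choice of $n$.
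\end{proof}

By \eqref{e:t}, along a DR sequence in $K$,
\begin{equation}
\label{e:runs}
\text{$\beta^\tau_{k(n)}$ keeps its sign for at most $4LM$ consecutive steps.}
\end{equation}
For the rest of this section, we assume that points on opposite sides of $A$ have different normals:
\begin{empheq}[box=\bluebox]{equation}
\label{e:theta}
\theta:=\min\{\|u_i-u_j\|\mid\beta_i<0<\beta_j\}>0 .
\end{empheq}
Each $F_i^\tau$ is an isometry on every normal line. Nevertheless, the compositions that the algorithm actually uses are contractions.

\begin{proposition}
\label{p:contract}
There is $c>0$, depending only on $M$, such that the following holds with $\lambda:=1-c\theta^2$. Let $(x_n)_\nnn$ be a DR sequence in $K$, let $\|y_0-x_0\|\le2L$, and put $y_n:=F^\tau_{k(n)}y_{n-1}$. Then $\|y_n-x_n\|$ is nonincreasing and
\begin{equation}
\|y_n-x_n\|\le2\lambda^n\|y_0-x_0\|.
\end{equation}
\end{proposition}
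\begin{proof}
The first assertion follows from Lemma~\ref{l:A}\ref{l:A2} and gives $\|y_n\|\le3L$. Put $e_n:=\|\nu(y_n)-\nu(y_{n-1})\|$. By \eqref{e:nu}, $\|\nu(y_n)-u_{k(n)}\|\le\frac12\|\nu(y_{n-1})-u_{k(n)}\|$. Hence $\|\nu(y_{n-1})-u_{k(n)}\|\le2e_n$ and $\|\nu(y_n)-u_{k(n)}\|\le e_n$, so that
\[
\|u_{k(n)}-u_{k(n+1)}\|\le e_n+2e_{n+1}.
\]
By \eqref{e:runs}, the indices $n$ with $e_n\ge\theta/3$ therefore occur with gaps $O(1)$.

Take such an $n$, and let $\omega$ be the angle between $\nu(y_{n-1})$ and $\nu(y_n)$. It is acute, so $\sin\omega\ge\theta/6$. Write $D:=DN(y_{n-1})$ and $D':=DN(y_n)$. For a unit vector $v$, let $a$ be the distance from $v$ to $\RR\nu(y_{n-1})$, and let $a'$ be the distance from $Dv$ to $\RR\nu(y_n)$. Lemma~\ref{l:A}\ref{l:A2} yields
\[
\|D'Dv\|^2\le1-\tfrac34(a^2+a'^2)
\quad\text{and}\quad
(1-a)\sin\omega\le\sqrt{1-a^2}\,\sin\omega\le a'+\tfrac12a .
\]
Thus $\sin^2\omega\le(\frac32a+a')^2\le\frac{13}4(a^2+a'^2)$, and so $\|D'D\|^2\le1-\theta^2/180$. All other factors have norm one, whence $\|DN(y_{n-1})\cdots DN(y_0)\|\le2\lambda^n$ for every $n$ and a suitable $c$. This bound holds for every initial point on the segment $[x_0,y_0]$, and we conclude by integration.
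\end{proof}

We next compare different parameters. Given $x,x'$ of norm at most $3L$ and $\tau\le\tau'$ in $J$, write
\begin{equation}
\sigma:=\tau'-\tau,\qquad v:=\scal{x'-x}{u},\qquad w:=\|x'-x-vu\|.
\end{equation}
We say that $(x',\tau')$ lies \emph{above} $(x,\tau)$ if $v>-\sigma/2$ and $w\le\sqrt\eps\,(v+\sigma)$. By Lemma~\ref{l:A}\ref{l:A3}, the gradient of $g_{ij}$ is $O(1)$, and its derivatives in the direction $u$ and with respect to $\tau$ both equal $\beta_j-\beta_i+O(\eps)$. Hence
\begin{equation}
\label{e:dg}
g_{ij}(x',\tau')-g_{ij}(x,\tau)=(\beta_j-\beta_i)(v+\sigma)+O\big(w+\eps(|v|+\sigma)\big).
\end{equation}
Similarly, there is a positive $\eta=O(\eps)$ such that the quantities $v^+,w^+$ belonging to $F_i^\tau x$ and $F_i^{\tau'}x'$ satisfy
\begin{equation}
\label{e:dF}
|v^+-v-\sigma|+w^+\le\eta\,(|v|+w+\sigma).
\end{equation}

\begin{lemma}
\label{l:order}
Let $\tau\le\tau'$ and $n\ge1$. Suppose that $x_l=F^\tau_{k(l)}x_{l-1}$ and $x'_l=F^{\tau'}_{k(l)}x'_{l-1}$ for $1\le l\le n$, all points having norm at most $3L$.
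\begin{enumerate}
\item\label{l:o1} If $(x_0',\tau')$ lies above $(x_0,\tau)$, then $(x_l',\tau')$ lies above $(x_l,\tau)$ for $0\le l\le n$, and
$g_{ij}(x_l',\tau')-g_{ij}(x_l,\tau)>\sigma/(4M)$ for all $i<j$.
\item\label{l:o2} In any case, $w_n\le8\eta(|v_n|+\sigma)+6L(2\eta)^n$.
\end{enumerate}
\end{lemma}
\begin{proof}
\ref{l:o1}: If one pair lies above another, then $v+\sigma>\sigma/2$ and $|v|+w+\sigma\le4(v+\sigma)$. So the right-hand side of \eqref{e:dg} is at least $(v+\sigma)/(2M)$. Moreover, \eqref{e:dF} gives $v^+\ge(v+\sigma)/2>0$ and $w^+\le8\eta v^+\le\sqrt\eps\,v^+$. Now use induction.

\ref{l:o2}: Put $V_l:=|v_l|+\sigma$. If $w_l\le V_l$, then \eqref{e:dF} gives $V_l\le2V_{l+1}+2\eta V_l$. Hence $V_l\le4V_{l+1}$ and $w_{l+1}\le2\eta V_l\le8\eta V_{l+1}\le V_{l+1}$. So if $w_l\le V_l$ for some $l<n$, then $w_n\le8\eta V_n$. Otherwise, \eqref{e:dF} gives $w_{l+1}\le2\eta w_l$ for all $l<n$.
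\end{proof}

The following lemma shows that a tie nearly determines the parameter, and that two ties determine it far more precisely.

\begin{lemma}
\label{l:ties}
Let $(x_l)$ and $(x_l')$ be complete orbits with parameters $\tau\le\tau'$ such that $k(l)=k'(l)$ for $-n<l\le0$, where $n\ge1$.
\begin{enumerate}
\item\label{l:t1} We have $\|x_0'-x_0\|\le4L\lambda^n+n\sigma$.
\item\label{l:t2} If $g_{ij}(x_0,\tau)=g_{ij}(x_0',\tau')=0$ for some $i<j$, then $\sigma=O(\lambda^n)$.
\item\label{l:t3} Suppose, in addition to the hypothesis of \ref{l:t2}, that $h\ge1$, that $k(l)=k'(l)$ for $1\le l\le h$, and that $g_{i'j'}(x_h,\tau)=g_{i'j'}(x_h',\tau')=0$ for some $i'<j'$. Then $\sigma\le(2\eta)^n/\eps$.
\end{enumerate}
\end{lemma}
\begin{proof}
Put $y_{-n}:=x_{-n}$ and $y_l:=F^{\tau'}_{k(l)}y_{l-1}$ for $-n<l\le0$. Proposition~\ref{p:contract} gives $\|y_l\|\le3L$ and $\|y_0-x_0'\|\le4L\lambda^n$.

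\ref{l:t1}: Since $N$ is nonexpansive, $\|y_0-x_0\|\le n\sigma$.

\ref{l:t2}: If $\sigma>0$, then $(y_{-n},\tau')$ lies above $(x_{-n},\tau)$. By Lemma~\ref{l:order}\ref{l:o1},
\[
\sigma/(4M)<g_{ij}(y_0,\tau')=g_{ij}(y_0,\tau')-g_{ij}(x'_0,\tau')=O(\lambda^n).
\]

\ref{l:t3}: Suppose that $(2\eta)^n<\eps\sigma$. Lemma~\ref{l:order}\ref{l:o2} gives $w_0=O(\eps(|v_0|+\sigma))$. Then \eqref{e:dg} yields $v_0=-\sigma+O(\eps\sigma)$, and \eqref{e:dF} yields $|v_1|+w_1=O(\eps\sigma)$. So $(x_1',\tau')$ lies above $(x_1,\tau)$. By Lemma~\ref{l:order}\ref{l:o1}, $g_{i'j'}(x_h',\tau')>g_{i'j'}(x_h,\tau)$, a contradiction.
\end{proof}

\begin{theorem}[typical cycling]
\label{t:finite}
Assume \eqref{e:theta}, and let $E$ be the set of $\tau\in J$ for which some complete orbit has a tie.
\begin{enumerate}
\item\label{t:f1} If $\tau\in J\smallsetminus E$, then $K$ contains only finitely many cycles, and every trapped DR sequence converges linearly to one of them.
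\item\label{t:f2} The set $E$ is closed, and its Hausdorff dimension satisfies $\dim_HE=O(1/\log(1/\eps))$. In particular, $E$ has Lebesgue measure zero.
\end{enumerate}
\end{theorem}
\begin{proof}
\ref{t:f1}: We use a standard argument for piecewise contractions; compare \cite{BrD09}. The union $\Lambda$ of all complete orbits with parameter $\tau$ is compact, $T^\tau$ is single-valued on it, and $T^\tau\Lambda=\Lambda$. As there are no ties, there is $\alpha\in\left]0,1\right]$ such that $T^\tau$ agrees with a single $F_i^\tau$ on each ball of radius $\alpha$ centred in $\Lambda$. By Proposition~\ref{p:contract}, $(T^\tau)^n$ maps the ball with centre $x$ into the ball of radius $2\lambda^n\alpha$ with centre $(T^\tau)^nx$. If $s$ such balls cover $\Lambda$, then $\Lambda=(T^\tau)^n\Lambda$ is covered by $s$ arbitrarily small balls. Hence $\Lambda$ is finite, and $T^\tau$ permutes it. A trapped sequence has a cluster point in $\Lambda$, so it enters one of the balls and converges linearly to a cycle.

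\ref{t:f2}: Closedness follows from compactness. Let $E_2$ be the set of parameters for which some complete orbit has ties at two different times. By Lemma~\ref{l:ties}\ref{l:t3}, those for which the times differ by a given $h$ are covered, for every $n$, by $m^{n+h+4}$ sets of diameter at most $(2\eta)^n/\eps$. Hence
\begin{equation}
\dim_HE_2\le\frac{\log m}{\log(1/(2\eta))}.
\end{equation}
It remains to show that $\dim_H(E\smallsetminus E_2)=0$.

Fix $\tau_0\in J\smallsetminus E_2$ and $h\ge1$. Say that an $\alpha$-tie occurs at time $n$ if two points of $B^\tau$ lie within $d_{B^\tau}(R_Ax_n)+\alpha$ of $R_Ax_n$. By compactness, there is $\alpha>0$ such that the $\alpha$-ties of any complete orbit with $|\tau-\tau_0|\le\alpha$ are more than $h$ steps apart. Choose $n_0$ with $4L\lambda^{n_0}\le\alpha/4$, and a neighbourhood $J'$ of $\tau_0$ in $J$ of length at most $\alpha/(4n_0+4)$.

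Consider the tree of all words $k(1)\cdots k(n)$ of complete orbits with parameters in $J'$. Suppose that two such orbits share a word of length $n\ge n_0$. Lemma~\ref{l:ties}\ref{l:t1}, applied to its last $n_0$ letters, shows that their respective distances $\|R_Ax_n-b_i^\tau\|$ differ by at most $\alpha/2$ for each $i$. So if this word has two different one-letter extensions, then every such orbit with this word has an $\alpha$-tie at time $n$. Beyond depth $n_0$, the branching vertices on any path of the tree are therefore more than $h$ apart. Consequently, there are at most $m^{n_0+1+n/h}$ words of length $n$.

By Lemma~\ref{l:ties}\ref{l:t2}, $E\cap J'$ is covered by at most $m^{n_0+3+n/h}$ sets of diameter $O(\lambda^n)$. Thus $\dim_H(E\cap J')\le\log m/(h\log(1/\lambda))$. Countably many such $J'$ cover $J\smallsetminus E_2$, so the same bound holds for $E\smallsetminus E_2$. Now let $h\to+\infty$.
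\end{proof}

\section{Hypersurface and doubleton: characterization of typical cycling}
\label{s:cycling}

In the remainder of the paper,
\begin{empheq}[box=\bluebox]{equation}
m=2,\qquad d_1:=d_A(b_1^\tau)=-\beta_1-\tau,\qquad d_2:=d_A(b_2^\tau)=\beta_2+\tau .
\end{empheq}

\begin{theorem}[cycling and normals]
\label{t:cycling}
The following dichotomy holds.
\begin{enumerate}
\item\label{t:c1} If $u_1=u_2$, then some trapped DR sequence converges to a cycle if and only if $d_1/d_2\in\mathbb Q$. This happens for only countably many $\tau\in J$.
\item\label{t:c2} If $u_1\ne u_2$, then for all $\tau\in J$ outside a closed null set, every trapped DR sequence converges linearly to one of finitely many cycles.
\end{enumerate}
\end{theorem}
\begin{proof}
\ref{t:c1}: We adapt the proof of \cite[Theorem~4.1]{BDL19}. Along a trapped sequence, \eqref{e:nu} gives $\nu_n\to u_1$, and \eqref{e:t} then gives $t_n-t_{n-1}-\beta^\tau_{k(n)}\to0$. If the sequence converges to a cycle of period $q$, then $\sum_{l=1}^q\beta^\tau_{k(n+l)}\to0$. These sums take finitely many values, so they eventually vanish, and $d_1/d_2\in\mathbb Q$.

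Conversely, let $d_1/d_2\in\mathbb Q$ and start at $x_0=b_1^\tau$. By Proposition~\ref{p:trap} and Lemma~\ref{l:step}, the sequence stays in $K$, with $x_n=b^\tau_{k(n)}+t_{n-1}u_1$ and $t_n\in d_1\ZZ+d_2\ZZ$. This group is discrete, so some point is visited twice. Repeating the segment between the visits produces a cycle in $K$. Finally, $d_1/d_2$ is strictly monotone in $\tau$.

\ref{t:c2}: Apply Theorem~\ref{t:finite}.
\end{proof}

\begin{corollary}[sphere and doubleton]
\label{c:sphere}
Let $\dim X\ge2$, and let $A$ be a sphere whose radius is sufficiently large in terms of $M$. Let $\mathcal D$ be the set of pairs $(b_1,b_2)$ with $b_1$ inside and $b_2$ outside $A$, $\|b_1-b_2\|<M$, and $d_A(b_1),d_A(b_2)>1/M$. Then, for all pairs in an open subset of $\mathcal D$ of full measure, every DR sequence converges linearly to one of finitely many cycles, whatever its starting point.
\end{corollary}
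\begin{proof}
Place the origin at $P_Ab_1$. This point depends continuously on the pair and does not move with $\tau$. As long as $(b_1^\tau,b_2^\tau)$ stays in $\mathcal D$, \eqref{e:B} holds with $2M$ in place of $M$. The pairs for which $u_1=u_2$ or some complete orbit has a tie form a relatively closed subset of $\mathcal D$. In polar coordinates about the centre, $\tau$ translates both radii and fixes both directions. So this subset is null by Theorem~\ref{t:finite}\ref{t:f2} and Fubini's theorem. For the other pairs, combine Proposition~\ref{p:trap}\ref{p:trap2} with Theorem~\ref{t:finite}\ref{t:f1}.
\end{proof}

\begin{remark}
Some restriction on the curvature is necessary. Let $A$ be the unit sphere centred at $0$, let $\|b_1\|<1$ be irrational, and let $\|b_2\|>5$. The DR sequence starting at $b_1$ is $x_n=s_nb_1/\|b_1\|$, where $s_{n+1}=s_n+\|b_1\|-\operatorname{sign}s_n$. Indeed, $0<|s_n|<2$, so $\|R_Ax_n\|<2$ and $b_2$ is never selected. Modulo $1$, this is an irrational rotation, so the sequence does not converge to a cycle.
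\end{remark}

\section{Hypersurface and doubleton: closed-form expressions}
\label{s:closed}

We now describe the dynamics for \emph{every} parameter, including the exceptional ones. Set
\begin{empheq}[box=\bluebox]{equation}
\ell:=\beta_2-\beta_1=d_1+d_2,\qquad
\beta:=-\frac{\|b_1-b_2\|^2}{2\ell},\qquad
\gamma:=1-\scal{u_1}{u_2},
\end{empheq}
and assume that, for all $\tau\in J$,
\begin{empheq}[box=\bluebox]{equation}
\label{e:regime}
\min\big\{\beta+d_2,\ |d_2-2d_1|,\ |d_2-3d_1|\big\}\ge1/M
\qquad\text{and}\qquad \|u_1-u_2\|\ge\eps/M .
\end{empheq}
The condition on $\beta+d_2$ is the strict form of the inequality assumed in \cite[Theorem~5.1]{BDL19}. The last condition says that $\gamma$ is of exact order $\eps^2$.

Since $\phi$ is $1$-Lipschitz, we have $-2\beta\ge\ell$, and hence $d_2-d_1\ge2(\beta+d_2)\ge2/M$. Together with \eqref{e:B} and \eqref{e:regime}, this gives
\begin{equation}
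\label{e:nonres}
\operatorname{dist}(nd_2,\ell\ZZ)\ge1/M\qquad(1\le|n|\le4).
\end{equation}
Write $g:=g_{12}$. In the situation of Lemma~\ref{l:step}, $R_Ax_n=b^\tau_{k(n)}-(t_n+\beta^\tau_{k(n)})u+O(\eps)$ for $n\ge1$. Therefore, whether or not \eqref{e:regime} holds,
\begin{equation}
\label{e:rule}
\frac{g(x_n,\tau)}{\ell}=
\begin{cases}
t_n-d_1-\beta+O(\eps)&\text{if }k(n)=1,\\
t_n+d_2+\beta+O(\eps)&\text{if }k(n)=2.
\end{cases}
\end{equation}
We first show that the two segments of \cite[Proposition~5.1]{BDL19} absorb the iterates up to a small error.

\begin{lemma}
\label{l:segments}
There is $n_*=O(1)$ such that, for every DR sequence in $K$ and all $n\ge n_*$,
\begin{subequations}
\label{e:segments}
\begin{align}
k(n)=1&\implies \beta-O(\eps)\le t_n\le\beta+d_2+O(\eps),\\
k(n)=2&\implies \beta+d_2-O(\eps)\le t_n\le\beta+\ell+O(\eps)\ \text{ and }\ k(n+1)=1 .
\end{align}
\end{subequations}
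\end{lemma}
\begin{proof}
Let $n\ge2$ and $k(n)=1$. Then $g(x_{n-1},\tau)\ge0$, so \eqref{e:rule} gives $t_n\ge\min\{\beta,-\beta-\ell\}-O(\eps)=\beta-O(\eps)$. If also $k(n+1)=2$, then $t_n\le\beta+d_1+O(\eps)$, so $t_{n+1}$ is within $O(\eps)$ of $[\beta+d_2,\beta+\ell]$. In that case $g(x_{n+1},\tau)/\ell\ge2(\beta+d_2)-O(\eps)>0$. Hence $k(n+2)=1$ and $t_{n+2}\le\beta+d_2+O(\eps)$, and the signed distance then decreases until the next $2$. Thus \eqref{e:segments} holds after the first such occurrence of the word $12$, which takes $O(1)$ steps by \eqref{e:runs}.
\end{proof}

Let $\mathcal L_\tau$ be the set of finite words that occur at times $\ge n_*+5$ in the itineraries of DR sequences in $K$ with parameter $\tau$. It contains words of every length and is closed under taking factors. By compactness, $\{\tau\in J\mid z\in\mathcal L_\tau\}$ is closed for every word $z$.

For a hyperplane, the blocks $121$ and $211$ lead from a tie to the same point. The key to the next result is that curvature separates the two outcomes in the order-preserving direction, whichever way $A$ is bent.

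\begin{proposition}
\label{p:balance}
Let $\tau\le\tau'$ be in $J$, and let $z\in\mathcal L_\tau$ and $z'\in\mathcal L_{\tau'}$ have equal length. Then $|z'|_2\le|z|_2+1$.
\end{proposition}
\begin{proof}
Take a shortest counterexample. The excess of twos in $z'$ is at most one on every proper prefix and every proper suffix, and hence exactly one on every nonempty proper prefix. So $z=1y1$ and $z'=2y2$ for a common word $y$. Its length $h$ is positive because $22$ does not occur. After shifting time, we have two DR sequences in $K$, both obeying \eqref{e:segments} for $n\ge-5$, with
\[
k(0)=1,\quad k'(0)=2,\quad k(n)=k'(n)\ \ (1\le n\le h),\quad g(x_h',\tau')\le0\le g(x_h,\tau).
\]
By Lemma~\ref{l:order}\ref{l:o1}, we reach a contradiction once we find $n\in\{1,\dots,h\}$ such that $(x_n',\tau')$ lies above $(x_n,\tau)$. Put $s_n:=t_n'-t_n$, and let $d_1,d_2$ refer to $\tau$.

\emph{Case 1}: $s_0\ge\eps^{1/4}$. Then $v_1=s_0+\sigma+O(\eps)$ and $w_1=O(\eps)$, so $n=1$ works.

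\emph{Case 2}: $s_0<\eps^{1/4}$. By \eqref{e:segments}, $t_0\le\beta+d_2+O(\eps)$ and $t_0'\ge\beta+d_2+\sigma-O(\eps)$. Hence $\sigma=O(\eps^{1/4})$, and both $t_0$ and $t_0'$ equal $\beta+d_2+O(\eps^{1/4})$. For $|n|\le4$, it follows that both $t_n$ and $t_n'$ equal
\[
\beta+(n+1)d_2+O(\eps^{1/4})\pmod\ell .
\]
By \eqref{e:segments}, this residue determines the $n$th letter unless it is close to $\beta$ or $\beta+d_2$. Thus \eqref{e:nonres} gives
\begin{equation}
\label{e:common}
k(n)=k'(n)\quad\text{for }n\in\{-4,-3,-2,1,2,3\}.
\end{equation}
In particular, $h\ge3$. Moreover, $t_{-1}=\beta+\ell+O(\eps^{1/4})$, so $k(-1)=2$. As $22$ does not occur, the letters at times $-2,-1,0,1$ are
\begin{equation}
\label{e:blocks}
1,2,1,1\ \text{ for }(x_n)\qquad\text{and}\qquad1,1,2,1\ \text{ for }(x_n').
\end{equation}
Apply Lemma~\ref{l:order}\ref{l:o2} to the two blocks of three common letters in \eqref{e:common}. Since $s_n=v_n+O(\eps(|v_n|+w_n))$, we obtain
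\begin{equation}
\label{e:thin}
w_n+|v_n-s_n|=O\big(\eps(|s_n|+\sigma)+\eps^3\big)\qquad\text{for }n\in\{-2,3\}.
\end{equation}
By \eqref{e:blocks}, $g(x'_{-2},\tau')\ge0\ge g(x_{-2},\tau)$. So \eqref{e:dg} and \eqref{e:thin} give
$s_{-2}+\sigma\ge-O(\eps(|s_{-2}|+\sigma)+\eps^3)$, and hence
\begin{equation}
s_{-2}\ge-\tfrac32\sigma-O(\eps^3).
\end{equation}
Now put $\mu:=1-\gamma$ and apply \eqref{e:leak} along the blocks \eqref{e:blocks}:
\begin{align*}
t_1&=\mu^2t_{-2}+\mu d_2-2d_1+O(\eps^3),\\
t_1'&=\mu^2t'_{-2}+\mu(d_2+\sigma)-(1+\mu^2)(d_1-\sigma)+O(\eps^3).
\end{align*}
Subtracting, and using $\eps^3=O(\eps\gamma)$, we find that
\begin{equation}
s_1=\mu^2s_{-2}+(1+\mu+\mu^2)\sigma+(1-\mu^2)d_1+O(\eps^3)\ge\tfrac32\gamma d_1 .
\end{equation}
For $n=1,2$, \eqref{e:leak} gives $s_{n+1}\ge\mu s_n+\sigma-O(\eps^3)$, whence $s_3\ge\sigma+\gamma d_1$. By \eqref{e:thin}, $w_3+|v_3-s_3|=O(\eps s_3)$. So $n=3$ works.
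\end{proof}

\begin{theorem}[closed-form itineraries]
\label{t:beatty}
There is a continuous nonincreasing function $\rho\colon J\to[0,1]$ with
\begin{equation}
\label{e:rho}
\rho(\tau)=\frac{d_1}{d_1+d_2}+O(\eps^2)
\end{equation}
such that every trapped DR sequence with parameter $\tau\in J$ has the following properties.
\begin{enumerate}
\item\label{t:b1} There is $\xi\in\RR$ such that, for all large $n$,
\begin{equation}
\label{e:beatty}
k(n)=\lfloor(n+1)\rho(\tau)+\xi\rfloor-\lfloor n\rho(\tau)+\xi\rfloor+1 .
\end{equation}
\item\label{t:b2} If $\rho(\tau)=p/q$ in lowest terms, then the sequence converges linearly to a cycle of period $q$, which is the only cycle in $K$.
\item\label{t:b3} If $\rho(\tau)$ is irrational, then the cluster points of the sequence form a Cantor set of Hausdorff dimension zero, which depends only on $\tau$.
\end{enumerate}
Moreover, $\rho$ is rational and locally constant outside a closed set of Hausdorff dimension zero. If $J$ has length at least $1/M$, then \ref{t:b3} occurs for uncountably many $\tau$.
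\end{theorem}
\begin{proof}
Let $a_n^+$ and $a_n^-$ be the largest and smallest values of $|z|_2$ over the words $z\in\mathcal L_\tau$ of length $n$. The first sequence is subadditive, the second is superadditive, and $a_n^+-a_n^-\le1$ by Proposition~\ref{p:balance}. Hence $\rho(\tau):=\inf_n a_n^+/n=\sup_n a_n^-/n$ satisfies
\begin{equation}
\label{e:disc}
\big||z|_2-n\rho(\tau)\big|\le1\qquad\text{for all $z\in\mathcal L_\tau$ of length $n$.}
\end{equation}
Proposition~\ref{p:balance} also shows that $\rho$ is nonincreasing. Given $n$, every word of length $n$ in $\mathcal L_{\tau'}$ belongs to $\mathcal L_\tau$ once $\tau'$ is close enough to $\tau$. Then $|\rho(\tau')-\rho(\tau)|\le2/n$ by \eqref{e:disc}, so $\rho$ is continuous. Averaging \eqref{e:t} along a sequence in $K$ gives $\rho d_2-(1-\rho)d_1=O(\eps^2)$, which is \eqref{e:rho}.

\ref{t:b1}: A tail of the itinerary is balanced and has frequency $\rho(\tau)$. Apply Fact~\ref{f:words}\ref{f:w1}.

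\ref{t:b2}: By \eqref{e:beatty}, the itinerary eventually has least period $q$. Proposition~\ref{p:contract} shows that $\|x_{n+q}-x_n\|$ decays geometrically, so the sequence converges linearly to a cycle of period $q$. Changing $\xi$ only shifts the periodic word \eqref{e:beatty}. Uniqueness therefore also follows from Proposition~\ref{p:contract}.

\ref{t:b3}: Let $\Omega$ be the set of cluster points, and let $y_0\in\Omega$. A diagonal argument extends $y_0$ to a complete orbit $(y_n)$ in $\Omega$, all of whose words occur in the balanced tail of $(k(n))$. By Proposition~\ref{p:contract}, two points of DR sequences in $K$ that are reached through the same $n$ letters are within $4L\lambda^n$ of each other. So $\Omega$ is covered by $O(n^3)$ sets of that diameter. It therefore has dimension zero and is totally disconnected. By Fact~\ref{f:words}\ref{f:w2}, the same estimate shows that $y_0$ is a cluster point of every trapped sequence with parameter $\tau$. Hence $\Omega$ depends only on $\tau$, and $y_0$ is a cluster point of $(y_n)_\nnn$. Finally, $y_n\ne y_0$ for $n\ge1$, since a cycle in $K$ would make $\rho(\tau)$ rational. So the compact set $\Omega$ has no isolated points.

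By Lemma~\ref{l:ties}\ref{l:t2}, the closed set $E$ of Theorem~\ref{t:finite} is covered by $O(n^3)$ sets of diameter $O(\lambda^n)$, so $\dim_HE=0$. Outside $E$ there is a cycle in $K$, so $\rho$ is rational there and, being continuous, locally constant. If $J$ has length at least $1/M$, then $\rho$ is not constant by \eqref{e:rho}, and so it takes uncountably many irrational values.
\end{proof}

Thus $\rho$ is a Cantor function that is uniformly close to the affine function $\tau\mapsto d_1/\ell$ of the flat case. We now locate its plateaus.

\begin{theorem}[closed-form plateaus]
\label{t:plateau}
Suppose that $[-1/M,1/M]\subseteq J$, that $d_A(b_1)/\ell=p/q$ in lowest terms, and that $\eps$ is sufficiently small in terms of $M$ and $q$. Then $\{\tau\in J\mid\rho(\tau)=p/q\}=[\tau_-,\tau_+]$, where
\begin{equation}
\label{e:plateau}
\tau_\pm=\gamma\,\frac pq\Big(2\beta+\ell\pm\frac\ell q\Big)+O(\eps^3).
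\end{equation}
Here and in the proof, the implied constants depend on $M$ and $q$.
\end{theorem}
\begin{proof}
Put $e:=\ell/q$, so that $\beta_1=-pe$ and $\beta_2=(q-p)e$, with $p<q-p$. By \eqref{e:rho}, we need only consider $\tau=O(\eps^2)$. Say that $q$ consecutive steps form a \emph{round at level $\zeta$} if the signed distances run through the values
\[
\beta+\zeta+je+O(\eps^2),\qquad j\in\{0,\dots,q-1\},
\]
from $j=0$ back to $j=0$ by the rule $j\mapsto j-p\pmod q$, the letter at $j$ being $2$ exactly when $j\ge q-p$. The letter changes on leaving $j$ exactly when $j<p$ or $j\ge q-p$. These $2p$ values of $j$ add up to $p(q-1)$. Summing \eqref{e:leak} over a round therefore gives
\begin{equation}
\label{e:drift}
t_{n+q}-t_n=q\big(\tau-\psi(\zeta)\big)+O(\eps^3),
\quad\text{where}\quad
\psi(\zeta):=\gamma\,\frac pq\,(2\beta+\ell-e+2\zeta).
\end{equation}
The main terms in \eqref{e:plateau} are $\psi(0)$ and $\psi(e)$.

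Suppose first that $\rho(\tau)=p/q$, and consider the cycle of Theorem~\ref{t:beatty}\ref{t:b2}. Up to $O(\eps^2)$, its $q$ signed distances are points of the grid $t_0+e\ZZ$ that are distinct modulo $\ell$. By \eqref{e:segments}, they lie within $O(\eps)$ of $[\beta,\beta+\ell]$. That range contains at most $q+1$ grid points, and if it contains $q+1$, then the first and last are congruent. So the $q$ points are consecutive, and the cycle is a round at some level $\zeta$ within $O(\eps)$ of $[0,e]$. By \eqref{e:drift}, $\tau$ is within $O(\eps^3)$ of $[\psi(0),\psi(e)]$.

Conversely, by \eqref{e:rule} and \eqref{e:regime}, there is $C_1=O(1)$ with the following property: if $k(n)=1$ and $\zeta:=t_n-\beta\in[C_1\eps,e-C_1\eps]$, then the next $q$ steps form a round at level $\zeta$. If $\tau=\psi(\zeta_*)$ with $\zeta_*\in[0,e]$, then \eqref{e:drift} shows that the next level $\zeta^+:=t_{n+q}-\beta$ satisfies
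\[
\zeta^+-\zeta_*=(1-2p\gamma)(\zeta-\zeta_*)+O(\eps^3).
\]
As $\gamma$ is of exact order $\eps^2$, this recursion preserves the inequality $|\zeta-\zeta_*|\le C_2\eps$ for some $C_2=O(1)$. Let $C:=C_1+C_2$ and $\zeta_*\in[C\eps,e-C\eps]$. Start at the point $x_0\in b_1+\RR u_1$ with $t_0=\beta+\zeta_*$. It is the image under $F_1^\tau$ of a point on the same line, so the estimates apply with $k(0)=1$. The sequence is trapped and performs rounds forever, whence $\rho(\psi(\zeta_*))=p/q$. Thus the level set contains $[\psi(C\eps),\psi(e-C\eps)]$. It is a closed interval because $\rho$ is continuous and monotone, and \eqref{e:plateau} follows.
\end{proof}

\begin{remark}
Since $2\beta+\ell=(\ell^2-\|b_1-b_2\|^2)/\ell\le0$, formula \eqref{e:plateau} tells us which cycles of the flat problem survive when $A$ is bent and both distances are kept. Up to an error $O(\eps)$ in the inequality, we have $\rho(0)=p/q$ exactly when
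\begin{equation}
\|b_1-b_2\|^2\le\Big(1+\frac1q\Big)\big(d_A(b_1)+d_A(b_2)\big)^2 .
\end{equation}
This criterion does not depend on the shape of $A$.
\end{remark}

We finish by bending the line in \cite[Example~5.2]{BDL19} into a circle. Let $X=\RR^2$, $u=(0,1)$, and
\begin{equation}
\label{e:circle}
A=S_R,\qquad b_1=(0,-1),\qquad b_2=\big(1,\sqrt{(R+r)^2-1}-R\big),
\end{equation}
where $r>\sqrt2$ is fixed and $R$ is large. Then $d_A(b_1)=1$, $d_A(b_2)=r$, and
\begin{equation}
\label{e:data}
\begin{gathered}
u_2-u_1=(1/R,0)+O(R^{-2}),\qquad \gamma=\frac1{2R^2}+O(R^{-3}),\\
2\beta+\ell=-\frac1{r+1}+O(R^{-1}),\qquad \beta+r=\frac{r^2-2}{2(r+1)}+O(R^{-1}).
\end{gathered}
\end{equation}

\begin{example}[two plateaus]
For $r=3/2$, every DR sequence converges to a cycle of period $5$ when $\tau$ lies in an interval with endpoints
\[
-\frac9{50R^2}+O(R^{-3})\quad\text{and}\quad\frac1{50R^2}+O(R^{-3}).
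\]
For $r=5/3$, the corresponding interval for period $8$ has endpoints
\[
-\frac{17}{128R^2}+O(R^{-3})\quad\text{and}\quad-\frac1{128R^2}+O(R^{-3}).
\]
So at $\tau=0$, bending preserves the period in the first case and destroys it in the second.
\end{example}
\begin{proof}
By \eqref{e:data}, the assumptions hold with $J=[-1/M,1/M]$ for large $M$. Apply Proposition~\ref{p:trap}\ref{p:trap2} and Theorems~\ref{t:beatty} and~\ref{t:plateau} with $p/q=2/5$ and $p/q=3/8$, respectively.
\end{proof}

\begin{example}[the ratio $2$ must be excluded]
\label{ex:two}
For $r=2$ and every large $R$, there is $\tau=O(R^{-2})$ admitting a cycle whose itinerary repeats the word $121211$. This itinerary contains both $212$ and $111$, so it is not of the form \eqref{e:beatty}.
\end{example}
\begin{proof}
Here $\beta=-5/3+O(R^{-1})$. Choose $y=(0,s)$ with $g(y,0)=1/(6R)$, so that $s=-2/3+O(R^{-1})$. Let $G^\tau:=F_1^\tau F_1^\tau F_2^\tau F_1^\tau F_2^\tau F_1^\tau$. For $\|x-y\|\le1/10$ and $|\tau|\le1/10$, we have $\phi(G^\tau x)=\phi(x)+6\tau+O(R^{-1})$, and the derivative with respect to $\tau$ is $6+O(R^{-1})$. So $\phi(G^\tau x)=s$ has a unique solution $\tau(x)$ in this range, which is continuous in $x$. Since $G^{\tau(x)}x=y+O(R^{-1})$, Brouwer's theorem provides $x_0$ and $\tau$ with $G^\tau x_0=x_0$ and $\phi(x_0)=s$.

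Let $x_1,\dots,x_5$ be the intermediate points. Summing \eqref{e:t} gives $\tau=O(R^{-2})$, and
\[
(t_0,\dots,t_5)=\tfrac13(-2,-5,1,-2,4,1)+O(R^{-1}).
\]
By \eqref{e:rule}, the algorithm selects the prescribed point at $x_1$, $x_2$, $x_4$ and $x_5$. Lemma~\ref{l:step} gives $x_0=y+O(R^{-2})$, $Nx_3=Nx_0+O(R^{-2})$, and $x_3=x_0+t_2(u_2-u_1)+O(R^{-2})$. Hence, by \eqref{e:g} and \eqref{e:data},
\[
g(x_0,\tau)=\frac1{6R}+O(R^{-2})>0
\quad\text{and}\quad
g(x_3,\tau)=\frac1{6R}-\frac1{3R}+O(R^{-2})<0 .
\]
So the prescribed points are selected at $x_0$ and $x_3$ as well.
\end{proof}

\section{Conclusion}
\label{s:conclusion}

The rationality criterion of \cite{BDL19} depends on the two points having the same normal. On a slightly curved hypersurface with different normals, the DR algorithm converges to a cycle for almost all distances, and this remains true for finite sets. Under \eqref{e:regime}, the flat theory has an exact counterpart: the itinerary is given by a Beatty sequence, and cycling is decided by the rationality of its slope, which is now a Cantor function of the ratio of the distances. Our proofs require small curvature and give no explicit threshold for it. We have not determined whether the ratio $3$ must be excluded in \eqref{e:regime}, nor which itineraries occur when $\beta+d_2\le0$, where Theorem~\ref{t:cycling} still applies.

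\begin{thebibliography}{99}
\small

\bibitem{ABT16} F.J.\ Arag\'on Artacho, J.M.\ Borwein, and M.K.\ Tam, Global behavior of the Douglas--Rachford method for a nonconvex feasibility problem, \emph{J.\ Global Optim.} 65 (2016), 309--327.

\bibitem{BCL04} H.H.\ Bauschke, P.L.\ Combettes, and D.R.\ Luke, Finding best approximation pairs relative to two closed convex sets in Hilbert spaces, \emph{J.\ Approx.\ Theory} 127 (2004), 178--192.

\bibitem{BD17} H.H.\ Bauschke and M.N.\ Dao, On the finite convergence of the Douglas--Rachford algorithm for solving (not necessarily convex) feasibility problems in Euclidean spaces, \emph{SIAM J.\ Optim.} 27 (2017), 507--537.

\bibitem{BDL19} H.H.\ Bauschke, M.N.\ Dao, and S.B.\ Lindstrom, The Douglas--Rachford algorithm for a hyperplane and a doubleton, \emph{J.\ Global Optim.} 74 (2019), 79--93. Results are numbered as in arXiv:1804.08880.

\bibitem{BM17} H.H.\ Bauschke and W.M.\ Moursi, On the Douglas--Rachford algorithm, \emph{Math.\ Program.} 164 (2017), 263--284.

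\bibitem{BN14} H.H.\ Bauschke and D.\ Noll, On the local convergence of the Douglas--Rachford algorithm, \emph{Arch.\ Math.} 102 (2014), 589--600.

\bibitem{Ben15} J.\ Benoist, The Douglas--Rachford algorithm for the case of the sphere and the line, \emph{J.\ Global Optim.} 63 (2015), 363--380.

\bibitem{BLSSS18} J.M.\ Borwein, S.B.\ Lindstrom, B.\ Sims, A.\ Schneider, and M.P.\ Skerritt, Dynamics of the Douglas--Rachford method for ellipses and $p$-spheres, \emph{Set-Valued Var.\ Anal.} 26 (2018), 385--403.

\bibitem{BS11} J.M.\ Borwein and B.\ Sims, The Douglas--Rachford algorithm in the absence of convexity, in \emph{Fixed-Point Algorithms for Inverse Problems in Science and Engineering}, Springer, 2011, 93--109.

\bibitem{BrD09} H.\ Bruin and J.H.B.\ Deane, Piecewise contractions are asymptotically periodic, \emph{Proc.\ Amer.\ Math.\ Soc.} 137 (2009), 1389--1395.

\bibitem{BC99} Y.\ Bugeaud and J.-P.\ Conze, Calcul de la dynamique de transformations lin\'eaires contractantes mod 1 et arbre de Farey, \emph{Acta Arith.} 88 (1999), 201--218.

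\bibitem{DR56} J.\ Douglas and H.H.\ Rachford, On the numerical solution of heat conduction problems in two and three space variables, \emph{Trans.\ Amer.\ Math.\ Soc.} 82 (1956), 421--439.

\bibitem{FC91} O.\ Feely and L.O.\ Chua, The effect of integrator leak in $\Sigma$-$\Delta$ modulation, \emph{IEEE Trans.\ Circuits Syst.} 38 (1991), 1293--1305.

\bibitem{Gai22} J.P.\ Gaiv\~ao, Hausdorff dimension of the exceptional set of interval piecewise affine contractions, arXiv:2211.14140.

\bibitem{GP24} J.P.\ Gaiv\~ao and B.\ Pires, Multi-dimensional piecewise contractions are asymptotically periodic, arXiv:2405.08444.

\bibitem{JL24} S.\ Jain and C.\ Liverani, Piecewise contractions, arXiv:2404.02371.

\bibitem{Kee80} J.P.\ Keener, Chaotic behavior in piecewise continuous difference equations, \emph{Trans.\ Amer.\ Math.\ Soc.} 261 (1980), 589--604.

\bibitem{LN18} M.\ Laurent and A.\ Nogueira, Rotation number of contracted rotations, \emph{J.\ Mod.\ Dyn.} 12 (2018), 175--191.

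\bibitem{LM79} P.-L.\ Lions and B.\ Mercier, Splitting algorithms for the sum of two nonlinear operators, \emph{SIAM J.\ Numer.\ Anal.} 16 (1979), 964--979.

\bibitem{Lot02} M.\ Lothaire, \emph{Algebraic Combinatorics on Words}, Cambridge University Press, 2002.

\bibitem{Mig91} F.\ Mignosi, On the number of factors of Sturmian words, \emph{Theoret.\ Comput.\ Sci.} 82 (1991), 71--84.

\bibitem{MH40} M.\ Morse and G.A.\ Hedlund, Symbolic dynamics II. Sturmian trajectories, \emph{Amer.\ J.\ Math.} 62 (1940), 1--42.

\bibitem{NPR18} A.\ Nogueira, B.\ Pires, and R.A.\ Rosales, Topological dynamics of piecewise $\lambda$-affine maps, \emph{Ergodic Theory Dynam.\ Systems} 38 (2018), 1876--1893.

\end{thebibliography}

\end{document}
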